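# Sharp oracle inequalities for Moreau-enhanced total variation denoising beyond the convexity condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Zeng, Chen, Zhou and Zou gave an oracle inequality for the generalized Moreau envelope total variation (GME-TV) estimator. Their proof needs a convex cost, and their bound charges a large jump at least of order $\sigma^2\varrho^2\log n$, where $\varrho^2\asymp n$ for one-dimensional signals. We remove the factor $\varrho^2$. For Gaussian noise of known variance on a connected graph with minimum cut $\chi$, we extend their inequality, up to absolute constants, to global minimizers in a wider, non-convex range of GME matrices. In this range a jump can cost as little as $O(\chi^{-1}\sigma^2\log n)$. The extension fails for arbitrary stationary points. For diagonal GME matrices, we show that a graph-cut algorithm attains this cost per jump, with leading constant one, and adapts to the number of jumps. With unit weights on bounded-degree graphs, or with effective-resistance weights on any graph, it runs in polynomial time and attains the minimax rate for signals with $k$ weighted jumps, for all $k$ above a constant.

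**Keywords:** total variation; generalized Moreau envelope; oracle inequality; minimax rate; graph cuts

**Mathematics Subject Classification:** 62G05, 68U10, 90C26

## 1. Introduction

We consider the recovery of a signal or image $\theta^*\in\mathbb R^n$ from

$$y=\theta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

with $\sigma$ known. The coordinates are the $n\ge2$ vertices of a connected simple graph with $m$ edges, incidence matrix $D\in\mathbb R^{m\times n}$ and edge weights $\omega_e>0$. Put $W=\operatorname{diag}(\omega)$. The usual signal and image models are the path and the square grid with $W=I$.

Total variation (TV) denoising [2] penalizes least squares by $\lambda\|WD\theta\|_1$, which shrinks large jumps. The GME-TV model [3] uses a non-convex regularization $\Psi_B$ instead, and minimizes

$$F_B(\theta)=\tfrac12\|y-\theta\|^2+\lambda\Psi_B(D\theta).\tag{1.2}$$

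In the convex non-convex strategy, the matrix $B$ is kept small enough for $F_B$ to be convex.

Zhu et al. [1] gave an oracle inequality for the stationary points of (1.2). It is sharp, meaning that the approximation error has coefficient one. However, it charges each large jump as much as the TV inequality of Hütter and Rigollet [4] does. Fan and Guan [5] obtained the minimax cost per jump with an $\ell_0$ penalty, but their inequality is not sharp and charges small jumps as much as large ones. We show that GME-TV avoids all these losses once convexity is given up. Our contributions are as follows.

- For general $B$, we extend the inequality of [1] to global minimizers whenever $\lambda$ is above the noise level and $\|B\|^2\le c\lambda\chi/(\sigma^2\log (en))$, stated here for $W=I$ (Theorem 3.1). At the tuning level of [1] on a path, this range is larger than the convex range by a factor of order $n$. It is optimal up to a constant when the degrees are comparable to $\chi$, and it cannot be used for all stationary points (Proposition 3.1).
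- For diagonal $B$, we prove a sharp inequality for approximate minimizers, with a data-driven choice of $\lambda$ and $B$ (Theorem 3.2). Each edge costs the smaller of its TV cost and its $\ell_0$ cost.
- We compute such approximate minimizers by minimum cuts (Theorem 3.3). To our knowledge, this gives the first polynomial-time estimator on general graphs with a sharp oracle inequality at the minimax cost per jump.

Section 2 recalls earlier results. Section 3 contains the theorems and their proofs. Section 4 applies them to 1D and 2D denoising, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $[n]=\{1,\dots,n\}$. The vector $x_T$ equals $x$ on $T$ and zero elsewhere. The minimum cut $\chi$ is the least total weight of an edge set whose removal disconnects the graph. We write $C,c$ for absolute constants and fix $C_0=3\cdot10^4$; constants are not optimized. Our $\lambda$ is $n$ times that of [1]. We use that an $M$-Lipschitz function of $\varepsilon$ has variance at most $M^2\sigma^2$, and exceeds its mean by $M\sigma\sqrt{2t}$ with probability at most $e^{-t}$ [6].

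## 2. Preliminaries and related work

### 2.1. Non-convex TV regularization

For a matrix $B$ with $m$ columns, the GME regularization is

$$\Psi_B(x)=\|Wx\|_1-S_B(x),\qquad S_B(x)=\min_v\big\{\|Wv\|_1+\tfrac12\|B(x-v)\|^2\big\}.$$

The envelope $S_B$ is convex and differentiable, and $F_B$ is convex if $\lambda\|BD\|^2\le1$ [3]. When $B^TB=W/a$, the regularization is the minimax concave penalty [7]

$$\Psi_a(x)=\sum_e\omega_e\psi_a(x_e),\qquad \psi_a(u)=\begin{cases}|u|-u^2/(2a),&|u|\le a,\\ a/2,&|u|>a.\end{cases}$$

We set $\psi_\infty(u)=|u|$. The function $\psi_a$ is even, subadditive, 1-Lipschitz, and nondecreasing in both $|u|$ and $a$. It satisfies

$$\tfrac12\min(|u|,a)\le\psi_a(u)\le\min(|u|,a/2).\tag{2.1}$$

For general $B$, fix $a\in(0,\infty)$ and $a'\in[a,\infty]$ such that

$$W/a'\preceq B^TB\preceq W/a.\tag{2.2}$$

Writing $\|Wv\|_1=\max_{\|z\|_\infty\le1}\langle Wz,v\rangle$ and exchanging the minimum and the maximum gives

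$$\Psi_B(x)=\min_{\|z\|_\infty\le1}\Big\{\sum_e\omega_e\,g(x_e,z_e)+N(z)\Big\},\qquad g(u,t)=|u|-tu+\tfrac a2t^2,\tag{2.3}$$

where

$$N(z)=\sup_v\big\{\langle Wz,v\rangle-\tfrac12\|Bv\|^2\big\}-\tfrac a2\sum_e\omega_ez_e^2.$$

The function $N$ is a quadratic form on a subspace and is $+\infty$ outside it. By (2.2), $0\le N(z)\le\frac{a'-a}2\sum_e\omega_ez_e^2$. Since $\min_{|t|\le1}g(u,t)=\psi_a(u)$, we have $\Psi_a\le\Psi_B\le\Psi_{a'}$.

### 2.2. Performance analysis results

**Definition 2.1** ([4]). The inverse scaling factor $\varrho$ is the largest column norm of $(WD)^\dagger$. The compatibility factor is $\kappa_T=\inf_\theta\sqrt{|T|}\,\|\theta\|/\|(WD\theta)_T\|_1$, with $\kappa_\emptyset=1$.

In our normalization, the result to be improved is stated as follows.

**Theorem 2.1** ([1], Theorem 3.2). *Let $W=I$, and let $1/a$ and $1/a'$ be the largest and smallest eigenvalues of $B^TB$. Let $\lambda=\sigma\varrho\sqrt{2\log(em/\delta)}$, $0<\mu<\|D\|^{-2}$ and $T\subseteq[m]$. With probability at least $1-2\delta$, stationary points of $F_B$ satisfy*

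$$\begin{aligned}\|\hat\theta-\theta^*\|^2\le{}&\inf_{\bar\theta}\big\{\|\bar\theta-\theta^*\|^2+4\lambda\Psi_a((D\bar\theta)_{T^c})+2\lambda(\Psi_{a'}-\Psi_a)(D\bar\theta)\big\}\\&+\frac{16\sigma^2}{1-\mu\|D\|^2}\Big(\frac{|T|\varrho^2}{\kappa_T^2}\log\frac{em}\delta+\log\frac e\delta\Big).\end{aligned}$$

We quote this only for comparison. Its proof uses $\lambda\|x\|_1\le\lambda\Psi_a(x)+\frac\mu2\|x\|^2$, which requires $\mu\ge\lambda/a$. It is therefore confined to $a>\lambda\|D\|^2$, where $F_B$ is strongly convex.

In this range, a jump larger than $a$ costs at least of order $\sigma^2\varrho^2\log m$. Outside $T$ it costs $2\lambda a$. Inside $T$ the claim follows from $\kappa_T\le\sqrt2$, which is seen by placing random signs on the endpoints of $T$. The bounds of [4] for TV, and of Varma et al. [8] for separable non-convex penalties, have the same cost.

The best $\ell_0$ bound that we know for an efficient estimator is the following.

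**Theorem 2.2** ([5], Theorem 3.1). *Let $W=I$. For each $\eta>0$, an $\ell_0$-penalized estimator computed by graph cuts satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le\inf_{\bar\theta}\big\{(1+\eta)\|\bar\theta-\theta^*\|^2+C_\eta\sigma^2\max(\|D\bar\theta\|_0,1)\log m\big\}.$$

Fan and Guan also treat effective-resistance weights. When the number $k$ of jumps is known, they replace $\log m$ by $\log(em/k)$. Exponential weighting gives sharp $\ell_0$ inequalities [9], but it averages over all supports. Global minimizers of concave penalties in sparse regression are studied in [10].

### 2.3. Optimization algorithms

For truncated linear edge costs, Gupta and Tardos [11] obtained a constant-factor approximation by moves that offer each vertex an interval of labels; see also [12]. Each move is one minimum cut in a layered graph, as in [13]. Section 3.3 is a version of their method for real labels.

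We also use the fractional form of the tree packing theorem of Nash-Williams and Tutte [14, 15]: there is a random spanning tree $\tau$ with

$$\mathbb P(e\in\tau)\le2\omega_e/\chi\quad\text{for every edge }e.\tag{2.4}$$

Averaging over spanning trees to control Gaussian noise is an idea from [5, 16].

## 3. GME-TV beyond convexity

We first give the condition that replaces convexity. We then prove the oracle inequalities, and finally describe the algorithm.

### 3.1. Tuning condition

For $t>0$, define

$$R(t)=\max_{\|u\|\le1}\big\{\langle\varepsilon,u\rangle-t\|WDu\|_1\big\}.$$

This is the norm of the TV denoiser applied to pure noise. It is nonnegative, nonincreasing in $t$, and 1-Lipschitz in $\varepsilon$.

**Definition 3.1.** Let $s\in[n]$. A level $\lambda>0$ is *$s$-admissible* if $\mathbb ER(\lambda/8)\le4\sigma\sqrt s$.

**Lemma 3.1.** *The following levels, and all larger ones, are $s$-admissible:*

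1. *$8\sigma\varrho\sqrt{2\log(em)}$, on every graph;*
2. *$40\sigma\sqrt{n/s}$, on the path with $W=I$;*
3. *$C\sigma(\log n)^{3/4}$, on the square grid with $n\ge16$ and $W=I$.*

*Proof.* Put $t=\lambda/8$. If $\mathbb P(R(t)\le2\sigma)\ge1/2$, the variance bound gives $\mathbb ER(t)\le3\sigma$ and $\mathbb ER(t)^2\le10\sigma^2$. We verify this condition in each case. Let $\xi=|\langle\varepsilon,\mathbf1\rangle|/\sqrt n$.

(1) As in [4],

$$\langle\varepsilon,u\rangle\le\xi\|u\|+\|((WD)^\dagger)^T\varepsilon\|_\infty\|WDu\|_1.$$

The sup-norm exceeds $t$ with probability at most $1/e$, and $\mathbb P(\xi>2\sigma)<0.05$.

(2) Split the path into $s$ blocks of length at most $2n/s$. Dropping the edges between blocks gives $R(t)^2\le\sum_bR_b(t)^2$, where $R_b$ is the same quantity for block $b$. On a block, the sup-norm above is the largest centered partial sum of the noise. By Kolmogorov's inequality, it exceeds $t$ with probability at most $8n\sigma^2/(st^2)\le8/25$. Hence $\mathbb ER_b(t)^2\le10\sigma^2$, and $\mathbb ER(t)\le\sigma\sqrt{10s}$.

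(3) Let $M=\max_{A\ne\emptyset}|\sum_{i\in A}\varepsilon_i|/\operatorname{Per}(A)$, with the perimeter taken in $\mathbb Z^2$. The estimate of Ding and Wirth [17], in the form of [18, Section 2.2], is $\mathbb EM\le C\sigma(\log n)^{3/4}$.

If $|A|\le n/2$, then $\operatorname{Per}(A)\le9|\partial A|$, where $\partial A$ is the edge boundary inside the grid. Indeed, if $A$ contains a full row or column, then $|\partial A|\ge\sqrt n/2$, while at most $4\sqrt n$ edges leave the grid. Otherwise, each row or column meeting $A$ contains an edge of $\partial A$ and at most two edges leaving the grid.

Integrate over the level sets of $u$ above and below a median, whose modulus is at most $\sqrt{2/n}\,\|u\|$. This gives $\langle\varepsilon,u\rangle\le\sqrt2\,\xi\|u\|+9M\|Du\|_1$. For $t\ge36\,\mathbb EM$, we have $\mathbb P(9M>t)\le1/4$, and $\mathbb P(\sqrt2\,\xi>2\sigma)<0.16$. ∎

The condition that replaces convexity is

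$$\lambda\text{ is }s\text{-admissible}\qquad\text{and}\qquad\lambda a\chi\ge C_0\sigma^2\log(en/s).\tag{3.1}$$

Under this condition the bounded penalty $\lambda\Psi_a$ still dominates the noise.

**Lemma 3.2.** *Assume (3.1), and let $\delta\in(0,1)$. With probability at least $1-\delta e^{-s}$, every $u\in\mathbb R^n$ satisfies*

$$2\langle\varepsilon,u\rangle\le\tfrac1{100}\|u\|^2+\lambda\Psi_a(Du)+C_0\sigma^2\big(s+\log(1/\delta)\big).\tag{3.2}$$

*Proof.* Put $L=\log(en/s)\ge1$. Let $\tau$ be a spanning tree and $S\subseteq\tau$. Denote by $\Pi_{\tau,S}$ the projection onto the vectors that are constant on the $|S|+1$ components of $\tau\setminus S$. Define

$$Z_\tau=\max_{S\subseteq\tau}\big\{\|\Pi_{\tau,S}\varepsilon\|-3\sigma\sqrt{L|S|}\big\}\ge0.$$

Except with probability $e^{-L|S|-s-t}$,

$$\|\Pi_{\tau,S}\varepsilon\|\le\sigma\sqrt{|S|+1}+\sigma\sqrt{2(L|S|+s+t)}.$$

Also $\sum_Se^{-L|S|}\le(1+e^{-L})^n\le e^s$. Thus $Z_\tau\le\sigma(1+\sqrt{2s}+\sqrt{2t})$ with probability at least $1-e^{-t}$. Integrating in $t$ gives $\mathbb EZ_\tau\le4\sigma\sqrt s$.

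Let $Z$ be the average of $Z_\tau$ over the random tree in (2.4), and put $Y=R(\lambda/8)+Z$. Then $Y$ is 2-Lipschitz in $\varepsilon$, with mean at most $8\sigma\sqrt s$. With probability at least $1-\delta e^{-s}$,

$$Y\le11\sigma\sqrt{s+\log(1/\delta)}.\tag{3.3}$$

The rest of the argument holds for each fixed $\varepsilon$. Fix $u$ and write $\Psi=\Psi_a(Du)$ and $b=a/2$. Decompose $u=u^0+u^1$, where $u^0$ is $u$ clipped to $[-b,b]$.

By (2.1), $|(Du^0)_e|\le\min(|(Du)_e|,a)\le2\psi_a((Du)_e)$. Since $\|u^0\|\le\|u\|$,

$$\langle\varepsilon,u^0\rangle\le R(\lambda/8)\|u\|+\tfrac\lambda4\Psi.\tag{3.4}$$

For $u^1$, take one uniform variable $V$ on $[0,1)$, independent of $\tau$, and set $v_i=b\lfloor u^1_i/b+V\rfloor$. Then $v$ has mean $u^1$. Moreover $|v_i|\le|u_i|$: if $u_i^1=0$ then $v_i=0$, and otherwise $|v_i|\le|u_i^1|+b=|u_i|$.

The probability that $v$ jumps across an edge $e$ is

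$$\min\big(|(Du^1)_e|/b,\,1\big)\le4\psi_a((Du)_e)/a.$$

Let $S$ be the set of edges of $\tau$ across which $v$ jumps. By (2.4), the mean of $|S|$ is at most $8\Psi/(a\chi)$. Since $v=\Pi_{\tau,S}v$,

$$\langle\varepsilon,v\rangle\le\big(Z_\tau+3\sigma\sqrt{L|S|}\big)\|u\|.$$

Averaging over $V$ and $\tau$, and using Jensen's and Young's inequalities, gives

$$\langle\varepsilon,u^1\rangle\le Z\|u\|+\sqrt{\frac{72\sigma^2L\Psi}{a\chi}}\,\|u\|\le Z\|u\|+\frac\lambda4\Psi+\frac{72\sigma^2L}{\lambda a\chi}\|u\|^2.\tag{3.5}$$

Add (3.4) and (3.5) and use (3.1):

$$2\langle\varepsilon,u\rangle\le2Y\|u\|+\lambda\Psi+\tfrac1{200}\|u\|^2\le\tfrac1{100}\|u\|^2+\lambda\Psi+200Y^2.$$

Now (3.3) gives (3.2). ∎

### 3.2. Performance analysis

Write $\ell(\theta)=\frac12\|y-\theta\|^2$. We obtain the leading constant one by comparing $\hat\theta$ both with the oracle $\bar\theta$ and with their midpoint. Comparison along a segment is familiar from Audibert's star algorithm [19]. Here subadditivity of the penalty makes the midpoint an affordable competitor.

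**Lemma 3.3.** *Let $h=\hat\theta-\bar\theta$ and $A,U\ge0$. Suppose that*

$$\ell(\hat\theta)-\ell(\bar\theta)\le A-U,\qquad\ell(\hat\theta)-\ell\big(\tfrac12(\hat\theta+\bar\theta)\big)\le9(A+U).$$

*Then*

$$\|\hat\theta-\theta^*\|^2-\|\bar\theta-\theta^*\|^2\le2\langle\varepsilon,h\rangle-\tfrac1{76}\|h\|^2+3A-U.$$

*Proof.* Put $X=\langle\hat\theta-y,h\rangle$. The hypotheses read

$$X\le\tfrac12\|h\|^2+A-U,\qquad X\le\tfrac14\|h\|^2+18(A+U).$$

Averaging them with weights $37/38$ and $1/38$ gives $2X\le(1-\frac1{76})\|h\|^2+3A-U$. The left side of the conclusion equals $2\langle\varepsilon,h\rangle+2X-\|h\|^2$. ∎

**Theorem 3.1** (Global minimizers, general $B$). *Assume (2.2) and (3.1), and let $\delta\in(0,1)$. With probability at least $1-\delta$, every global minimizer $\hat\theta$ of $F_B$ satisfies*

$$\begin{aligned}\|\hat\theta-\theta^*\|^2\le\inf_{\bar\theta,T}\Big\{&\|\bar\theta-\theta^*\|^2+4\lambda\Psi_a((D\bar\theta)_{T^c})+3\lambda(\Psi_{a'}-\Psi_a)(D\bar\theta)\\&+1600\frac{\lambda^2|T|}{\kappa_T^2}\Big\}+C_0\sigma^2\big(s+\log(1/\delta)\big).\end{aligned}\tag{3.6}$$

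*Proof.* Work on the event (3.2), which does not depend on $\bar\theta$ or $T$. Put $h=\hat\theta-\bar\theta$, $\hat x=D\hat\theta$, $\bar x=D\bar\theta$ and $x'=(\hat x+\bar x)/2$. Define

$$G=\|(WDh)_T\|_1,\qquad\Delta=\Psi_B(\hat x)-\Psi_a(\hat x)\ge0,$$

$$A=\lambda\big[(\Psi_{a'}-\Psi_a)(\bar x)+\Psi_a(\bar x_{T^c})+G\big],\qquad U=\lambda\big[\Delta+\Psi_a(\hat x_{T^c})\big].$$

We check the two hypotheses of Lemma 3.3. By minimality, $\Psi_B\le\Psi_{a'}$ and the Lipschitz property of $\psi_a$,

$$\ell(\hat\theta)-\ell(\bar\theta)\le\lambda\big[\Psi_{a'}(\bar x)-\Psi_a(\hat x)-\Delta\big]\le A-U.$$

For the midpoint, let $z$ attain the minimum in (2.3) at $\hat x$. Then $N(z)\le\Delta$. Let $J=\{e\notin T:|\bar x_e|>a'\}$. Define $z'_e=\operatorname{sgn}(x'_e)$ on $J$ and $z'_e=z_e$ elsewhere.

For $|t|\le1$, the map $u\mapsto|u|-tu$ is nonnegative, sublinear and 2-Lipschitz. Therefore

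$$g(x'_e,z'_e)-g(\hat x_e,z_e)\le\begin{cases}|(Dh)_e|,&e\in T,\\ |\bar x_e|,&e\notin T\cup J,\\ a/2,&e\in J.\end{cases}$$

Moreover,

$$N(z')\le2N(z)+2N(z'-z)\le2N(z)+4\sum_{e\in J}(a'-a)\omega_e.$$

If $a'=\infty$, then $J$ is empty and the last sum is absent. Using $z'$ in (2.3), and then (2.1), we obtain

$$\begin{aligned}\Psi_B(x')-\Psi_B(\hat x)&\le\Delta+G+\sum_{e\notin T\cup J}\omega_e|\bar x_e|+4\sum_{e\in J}a'\omega_e\\&\le\Delta+G+8\Psi_{a'}(\bar x_{T^c})\le8(A+U)/\lambda.\end{aligned}$$

By minimality, this gives the second hypothesis.

Subadditivity gives $U\ge\lambda[\Psi_a(Dh)-G-\Psi_a(\bar x_{T^c})]$. Lemma 3.3 and (3.2) now bound $\|\hat\theta-\theta^*\|^2-\|\bar\theta-\theta^*\|^2$ by

$$4\lambda\Psi_a(\bar x_{T^c})+3\lambda(\Psi_{a'}-\Psi_a)(\bar x)+4\lambda G-\tfrac1{400}\|h\|^2+C_0\sigma^2\big(s+\log(1/\delta)\big).$$

Finally, $G\le\sqrt{|T|}\,\|h\|/\kappa_T$, so $4\lambda G-\|h\|^2/400\le1600\lambda^2|T|/\kappa_T^2$. ∎

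We compare this with Theorem 2.1, taking $W=I$ and $s=1$. Let $x$ be the difference vector of the indicator of one side of a minimum cut. Then

$$\sqrt\chi=\|DD^\dagger x\|\le\|D\|\varrho\|x\|_1=\|D\|\varrho\chi,$$

so $\varrho^2\|D\|^2\chi\ge1$. Consequently, if $\lambda\ge\sigma\varrho\sqrt{2C_0\log(em)}$, then the convexity condition $a\ge\lambda\|D\|^2$ implies (3.1). Under that condition all stationary points are global minimizers.

Thus, on every graph, Theorem 3.1 recovers Theorem 2.1 up to absolute constants in $\lambda$ and in the remainder terms, and it has no factor $(1-\mu\|D\|^2)^{-1}$.

The gain is that $a$ may now be as small as $C_0\sigma^2\log(en)/(\lambda\chi)$. Take $B=a^{-1/2}I$ with this value, and $T=\emptyset$. Each edge then costs at most

$$\min\big\{4\lambda|(D\bar\theta)_e|,\ 2C_0\chi^{-1}\sigma^2\log(en)\big\}.$$

The cost of a large jump no longer involves $\varrho$ or $\kappa_T$. The next result shows what cannot be improved.

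**Proposition 3.1.**

1. *Let $B^TB=W/a$ and $\theta^*=0$, and let $d$ be the largest weighted degree. Every global minimizer satisfies $\mathbb E\|\hat\theta\|^2\ge c\sigma^2n\,e^{-\lambda ad/\sigma^2}$.*
2. *On the path with $W=I$, let $\lambda=40\sigma\sqrt n$ and $\theta^*=(\lambda/2,0,\dots,0)$. With probability at least $0.99$, for every $B$, the cost $F_B$ has a stationary point with squared error at least $200\sigma^2n$.*

*Proof.* (1) Replacing $\hat\theta_i$ by $y_i$ raises the penalty by at most $\lambda ad/2$. Hence $|y_i-\hat\theta_i|\le\sqrt{\lambda ad}$. It follows that $|\hat\theta_i|\ge\sigma$ whenever $|\varepsilon_i|\ge\sigma+\sqrt{\lambda ad}$. This event has probability at least $ce^{-\lambda ad/\sigma^2}$.

(2) Since $\nabla S_B(0)=0$, the constant vector equal to the mean of $y$ is stationary if all centered partial sums of $y$ have modulus at most $\lambda$. The signal contributes at most $\lambda/2$ to these sums. By Kolmogorov's inequality, so does the noise, with probability at least $0.99$. Every constant vector has squared error at least $(1-1/n)\lambda^2/4\ge200\sigma^2n$. ∎

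By (1), when $d\asymp\chi$, a risk of $O(\sigma^2s)$ at the zero signal requires the lower bound on $\lambda a$ in (3.1), up to constants. In (2), the right side of (3.6) is $O(\sigma^2\log n)$ for $B=a^{-1/2}I$ with the smallest permitted $a$ and $s=1$. So Theorem 3.1 does not extend to all stationary points.

Global minimization can nevertheless be avoided. Let $\lambda_1\ge\dots\ge\lambda_n$ be deterministic levels such that $\lambda_s$ is $s$-admissible. Put

$$a_s=\frac{C_0\sigma^2\log(en/s)}{\lambda_s\chi},\qquad P_s(\theta)=\lambda_s\Psi_{a_s}(D\theta).$$

Then $\ell+P_s$ is the GME-TV cost with $B^TB=W/a_s$. We ask only for vectors $\hat\theta_s$ satisfying

$$\ell(\hat\theta_s)+P_s(\hat\theta_s)\le\ell(\theta)+10P_s(\theta)+\sigma^2\qquad\text{for all }\theta\in\mathbb R^n.\tag{3.7}$$

Section 3.3 computes such vectors. Property (3.7) passes to every point of smaller cost, in particular to any stationary point reached from them by a descent method. We select $s$ by penalization, in the manner of [20].

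**Theorem 3.2** (Adaptive inequality for approximate minimizers). *Let $\hat\theta_1,\dots,\hat\theta_n$ satisfy (3.7). Let $\hat s$ minimize $\ell(\hat\theta_s)+P_s(\hat\theta_s)+C_0\sigma^2s$, and set $\hat\theta=\hat\theta_{\hat s}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\begin{aligned}\|\hat\theta-\theta^*\|^2\le\inf_{\bar\theta,\ s\in[n]}\Big\{&\|\bar\theta-\theta^*\|^2+C\sum_e\omega_e\min\Big(\lambda_s|(D\bar\theta)_e|,\ \frac{\sigma^2}\chi\log\frac{en}s\Big)\\&+C\sigma^2s\Big\}+C_0\sigma^2\log\frac1\delta.\end{aligned}\tag{3.8}$$

*Proof.* Define $\Phi(\theta)=\min_s\{P_s(\theta)+C_0\sigma^2s\}$. Since $\lambda\psi_a(u)=\psi_{\lambda a}(\lambda u)$, the penalty $P_s$ is nonincreasing in $s$. If $s$ and $s'$ attain the minimum at $u$ and $v$, then using $\max(s,s')$ shows that

$$\Phi(u\pm v)\le\Phi(u)+\Phi(v).$$

Also $\Phi(u/2)\le\Phi(u)$. By (3.7) and the choice of $\hat s$,

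$$\ell(\hat\theta)+\Phi(\hat\theta)\le\ell(\theta)+10\Phi(\theta)+\sigma^2\qquad\text{for all }\theta.$$

Apply this at $\bar\theta$ and at $(\hat\theta+\bar\theta)/2$. It gives the hypotheses of Lemma 3.3 with $A=10\Phi(\bar\theta)+\sigma^2$ and $U=\Phi(\hat\theta)$.

Since $\sum_{s\ge1}e^{-s}<1$, inequality (3.2) holds for all pairs $(\lambda_s,a_s)$ at once with probability at least $1-\delta$. On this event, with $h=\hat\theta-\bar\theta$,

$$2\langle\varepsilon,h\rangle\le\tfrac1{100}\|h\|^2+\Phi(h)+C_0\sigma^2\log(1/\delta).$$

Using $\Phi(h)\le\Phi(\hat\theta)+\Phi(\bar\theta)$ in Lemma 3.3, we get

$$\|\hat\theta-\theta^*\|^2\le\|\bar\theta-\theta^*\|^2+31\Phi(\bar\theta)+3\sigma^2+C_0\sigma^2\log(1/\delta).\tag{3.9}$$

Now (2.1) gives (3.8). ∎

**Corollary 3.1.** *Let $k\in[n]$, and suppose that the edges across which $\theta'$ jumps have total weight at most $k\chi$. For every $\theta''$, the estimator of Theorem 3.2 satisfies*

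$$\mathbb E\|\hat\theta-\theta^*\|^2\le\|\theta'+\theta''-\theta^*\|^2+C\sigma^2k\log\frac{en}k+C\min_{s\in[n]}\big\{\lambda_s\|WD\theta''\|_1+\sigma^2s\big\}.$$

*Proof.* Take $\bar\theta=\theta'+\theta''$ in (3.9). Use subadditivity of $\Phi$ and (2.1), and integrate over $\delta$. ∎

The case $\theta''=0$ improves Theorem 2.2 in three ways: the leading constant is one, the logarithm is $\log(en/k)$ without knowledge of $k$, and the cost of a jump is divided by $\chi$.

The rate is minimax when $\|\omega\|_1\le Kn\chi$ and $4K\le k\le n$, up to a factor depending on $K$. The argument is that of [5]. At least half of the vertices have weighted degree at most $4K\chi$. The class therefore contains all $\lfloor k/(4K)\rfloor$-sparse vectors on those vertices, and the lower bound for sparse normal means applies.

Bounded-degree graphs with $W=I$ meet this condition. So does every graph with effective-resistance weights, for which $\|\omega\|_1=n-1$ and $\chi\ge1$.

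### 3.3. Graph-cut algorithm

Fix $\lambda$ and $a$. Write $\phi(u)=\min(|u|,a)$ and

$$H(\theta)=\ell(\theta)+\lambda\sum_e\omega_e\phi((D\theta)_e),\qquad H_0=\sigma^2/8+\lambda a\|\omega\|_1.$$

Let $q=\lceil a\sqrt n/\sigma\rceil$ and $\gamma=a/q\le\sigma/\sqrt n$. A *window* is a set $I=\{r+\gamma,\dots,r+q\gamma\}$ with $r\in\gamma\mathbb Z$. It is *relevant* if it contains a point within $\sqrt{2H_0}$ of some $y_i$.

Given the current vector $\hat\theta$, a *move* is a vector $p\in(I\cup\{r-a\})^n$. It produces $\theta^p$, where $\theta^p_i=p_i$ if $p_i\in I$, and $\theta^p_i=\hat\theta_i$ if $p_i=r-a$. With $\phi_e=\phi((D\hat\theta)_e)$, its cost is

$$H_I(p)=\ell(\theta^p)+\lambda\sum_{e=\{i,j\}}\omega_e\big(|p_i-p_j|+\phi_e\mathbf 1\{p_i=p_j=r-a\}\big).$$

If exactly one endpoint of an edge keeps its value, then $a<|p_i-p_j|\le2a$. Hence $H(\theta^p)\le H_I(p)$.

**Algorithm 1. Graph cuts for the GME-TV denoising model**

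1. Let $\hat\theta$ be $y$ rounded to the nearest point of $(\gamma\mathbb Z)^n$.
2. While some relevant window $I$ has $\min_pH_I(p)<H(\hat\theta)-\sigma^2/(2n)$, replace $\hat\theta$ by $\theta^p$ for a minimizing $p$.
3. Return $\hat\theta$.

**Theorem 3.3.** *With $(\lambda,a)=(\lambda_s,a_s)$, the output of Algorithm 1 satisfies (3.7). For the levels listed in Lemma 3.1, the number and size of the minimum cut problems that it solves are polynomial in $n$ and $\|\omega\|_1/\chi$.*

*Proof.* We first show that each minimization is a minimum cut. Encode $p_i$ by the bits $b_{ik}=\mathbf1\{p_i\ge r+k\gamma\}$ for $k\in[q]$, which are nonincreasing in $k$. Then $\ell(\theta^p)$ is affine in the bits. The term of the edge $\{i,j\}$ is $\lambda\omega_e$ times

$$\big(a+\gamma-\tfrac12\phi_e\big)|b_{i1}-b_{j1}|+\gamma\sum_{k\ge2}|b_{ik}-b_{jk}|+\phi_e\big(1-\tfrac12b_{i1}-\tfrac12b_{j1}\big).$$

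All absolute differences have positive coefficients. So this is a minimum cut problem on $nq+2$ nodes, with arcs of infinite capacity enforcing monotonicity.

Initially $H\le H_0$, so at most $2nH_0/\sigma^2$ moves are accepted. There are at most $n(2\sqrt{2H_0}/\gamma+q+1)$ relevant windows. These counts are polynomial in $n$, $\|\omega\|_1/\chi$ and $(\lambda_s\chi/\sigma)^{\pm1}$.

The last quantity is polynomially bounded for levels (2) and (3) of Lemma 3.1. For level (1), use $2^{-1/2}\le\varrho\chi\le\sqrt{nm}$. The lower bound follows by applying $(WD)^\dagger WD$ to the indicator of one side of a minimum cut. The upper bound follows from $\chi(\max_iu_i-\min_iu_i)\le\|WDu\|_1$.

It remains to prove (3.7). We follow the argument of [11] to show that, for every $\theta\in(\gamma\mathbb Z)^n$,

$$H(\hat\theta)\le\ell(\theta)+5\lambda\sum_e\omega_e\phi((D\theta)_e)+\sigma^2/2.\tag{3.10}$$

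This is immediate if $\ell(\theta)>H_0$. Otherwise, every window containing a coordinate of $\theta$ is relevant.

Partition $\gamma\mathbb Z$ into windows, choosing one of the $q$ offsets uniformly. At most $n$ of these windows contain a coordinate of $\theta$. For each such window $I$, consider the move that sets $p_i=\theta_i$ when $\theta_i\in I$ and keeps all other values. By the stopping rule, the differences $H_I(p)-H(\hat\theta)$ sum to at least $-\sigma^2/2$.

The data terms in this sum add up to $\ell(\theta)-\ell(\hat\theta)$. Apart from the factor $\lambda\omega_e$, an edge whose two labels lie in one window contributes $\phi((D\theta)_e)-\phi_e$. Any other edge contributes at most $2(2a-\phi_e)\le4a-\phi_e$, and this case has probability $\phi((D\theta)_e)/a$. Averaging over the offset proves (3.10).

For real $\theta$, apply (3.10) to $\tilde\theta_i=\gamma\lfloor\theta_i/\gamma+V\rfloor$, with one uniform variable $V$ on $[0,1)$. The mean of $\ell(\tilde\theta)$ is at most $\ell(\theta)+n\gamma^2/8\le\ell(\theta)+\sigma^2/8$. The rounding is monotone and unbiased, so $|(D\tilde\theta)_e|$ has mean $|(D\theta)_e|$. By concavity, the mean of $\phi((D\tilde\theta)_e)$ is at most $\phi((D\theta)_e)$. Finally, $\psi_a\le\phi\le2\psi_a$ gives (3.7). ∎

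## 4. Examples

In this section $W=I$, and $\hat\theta$ is the polynomial-time estimator of Theorems 3.2 and 3.3. We write $\theta^*=\theta'+\theta''$, where $\|D\theta'\|_0\le k$, $k\in[n]$, and $\|D\theta''\|_1\le V$. Neither the decomposition nor the pair $(k,V)$ is known to the estimator.

### 4.1. 1D denoising

On the path, take $\lambda_s=40\sigma\sqrt{n/s}$. For $V\le\sigma n$, Corollary 3.1 gives

$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\Big(\sigma^2k\log\frac{en}k+\sigma^{4/3}V^{2/3}n^{1/3}\Big).$$

The first term is the minimax rate for $k$ jumps, with no condition on their sizes or spacing. The second is the classical rate for bounded variation [21], with no logarithmic loss.

For $k$ large jumps, Theorem 2.1 gives only $\sigma^2kn\log n$. The improvement over TV is also one of actual risk. For $2\le k\le n-1$, every fixed tuning of TV has worst-case risk at least $c\sigma^2\sqrt{kn}/\log^5n$ over signals with $k$ jumps [5, Theorem 4.2].

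### 4.2. 2D denoising

On the square grid, take $\lambda_s=C\sigma(\log n)^{3/4}$. Then

$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\Big(\sigma^2k\log\frac{en}k+\sigma V(\log n)^{3/4}\Big).$$

The first term is minimax, whereas [1, 4, 8] give $\sigma^2k\log^2n$. The exponent $3/4$ in the second term comes from [17, 18].

The gain over Theorem 2.2 can be polynomial. Let $\sqrt n$ be even, and let $\theta^*$ equal $0$ on the left half of the grid and $\sigma n^{-1/4}$ on the right half. Then $V=\sigma n^{1/4}$, and our bound is $O(\sigma^2n^{1/4}(\log n)^{3/4})$.

In contrast, a vector $\bar\theta$ with fewer than $\sqrt n/2$ jumps is constant on at least half of the rows. Each such row contributes at least $\sigma^2/4$ to $\|\bar\theta-\theta^*\|^2$. So the right side of Theorem 2.2 is at least $c\sigma^2\sqrt n$.

Our bounds do not use the shape of the regions. For a few large axis-parallel rectangles with high contrast, the TV bounds of [18] are smaller.

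## 5. Conclusions

Replacing the convexity condition by (3.1) removes the inverse scaling and compatibility factors from the cost of a large jump in the GME-TV oracle inequality, while the leading constant stays equal to one. The result holds for global minimizers with general $B$, and for computable approximate minimizers with diagonal $B$. It does not hold for all stationary points.

The constants in our proofs are large, so the results concern rates and do not give a practical tuning rule. Smaller constants, an unknown noise level and an efficient algorithm for non-diagonal $B$ are left for future work.

## References

1. Y. Zhu, Z. Zeng, Z. Chen, D. Zhou, J. Zou, Performance analysis of the convex non-convex total variation denoising model, *AIMS Math.*, **9** (2024).
2. L. I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, *Phys. D*, **60** (1992), 259–268.
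3. I. Selesnick, A. Lanza, S. Morigi, F. Sgallari, Non-convex total variation regularization for convex denoising of signals, *J. Math. Imaging Vis.*, **62** (2020), 825–841.
4. J. C. Hütter, P. Rigollet, Optimal rates for total variation denoising, *Conference on Learning Theory*, **49** (2016), 1115–1146.
5. Z. Fan, L. Guan, Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs, *Ann. Statist.*, **46** (2018), 3217–3245. Theorem numbers follow arXiv:1703.01421.
6. S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities*, Oxford University Press, 2013.
7. C. H. Zhang, Nearly unbiased variable selection under minimax concave penalty, *Ann. Statist.*, **38** (2010), 894–942.
8. R. Varma, H. Lee, J. Kovačević, Y. Chi, Vector-valued graph trend filtering with non-convex penalties, *IEEE Trans. Signal Inform. Process. Netw.*, **6** (2020), 48–62.
9. P. Rigollet, A. Tsybakov, Exponential screening and optimal rates of sparse estimation, *Ann. Statist.*, **39** (2011), 731–771.
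10. C. H. Zhang, T. Zhang, A general theory of concave regularization for high-dimensional sparse estimation problems, *Statist. Sci.*, **27** (2012), 576–593.
11. A. Gupta, É. Tardos, A constant factor approximation algorithm for a class of classification problems, *Proc. 32nd ACM STOC*, 2000, 652–658.
12. M. P. Kumar, O. Veksler, P. H. S. Torr, Improved moves for truncated convex models, *J. Mach. Learn. Res.*, **12** (2011), 31–67.
13. H. Ishikawa, Exact optimization for Markov random fields with convex priors, *IEEE Trans. Pattern Anal. Mach. Intell.*, **25** (2003), 1333–1336.
14. C. St. J. A. Nash-Williams, Edge-disjoint spanning trees of finite graphs, *J. London Math. Soc.*, **36** (1961), 445–450.
15. W. T. Tutte, On the problem of decomposing a graph into $n$ connected factors, *J. London Math. Soc.*, **36** (1961), 221–230.
16. J. Sharpnack, A. Krishnamurthy, A. Singh, Detecting activations over graphs using spanning tree wavelet bases, *Proc. AISTATS*, 2013.
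17. J. Ding, M. Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, *Duke Math. J.*, **172** (2023).
18. T. Zhang, Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, arXiv:2611.40270, 2026.
19. J. Y. Audibert, Progressive mixture rules are deviation suboptimal, *Advances in Neural Information Processing Systems*, **20** (2007).
20. L. Birgé, P. Massart, Gaussian model selection, *J. Eur. Math. Soc.*, **3** (2001), 203–268.
21. E. Mammen, S. van de Geer, Locally adaptive regression splines, *Ann. Statist.*, **25** (1997), 387–413.
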